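\documentclass[a4paper,11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{deff}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\oPer}{\overline{\operatorname{Per}}}
\newcommand{\oP}{\overline{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hn}{\mathcal{H}^{N-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gconv}{\stackrel{\Gamma}{\longrightarrow}}

\title[A coarea formula for anisotropic partitions]{A coarea formula for partitions and the approximation of general anisotropic interface energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an exact coarea formula for partitions. It yields explicit Modica--Mortola functionals which $\Gamma$-converge, under volume constraints, to the relaxation of any prescribed anisotropic interface energy. Each pair of cells has its own anisotropy, which need not be convex, even, or continuous in space, and the potential does not depend on the anisotropies. The result covers the classical multi-obstacle model, with a threshold for the three-phase penalty whose order in the number of phases is optimal.
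\end{abstract}

\maketitle

\section{Introduction}

Let a domain $D\subset\R^N$ be divided into cells $\Omega_1,\dots,\Omega_n$. Write $\Sigma_{ij}$ for the interface between $\Omega_i$ and $\Omega_j$, and $\nu_{ij}$ for its unit normal pointing into $\Omega_j$. When the cost of an interface depends on its position, on its direction and on the two cells it separates, the energy of the partition is
\begin{equation}\label{sharp}
P_\varphi=\sum_{i<j}\int_{\Sigma_{ij}}\varphi_{ij}(x,\nu_{ij})\,d\Hn .
\end{equation}

The case $\varphi_{ij}(x,\xi)=|\xi|$ is that of Kelvin's problem and of the honeycomb theorem of Hales \cite{hales}. Oudet \cite{oudet} computed minimizers in this case by means of the Modica--Mortola approximation \cite{mm}. Bogosel \cite[Theorem 3.3]{bogosel} extended the method to a single norm $\varphi(x,\cdot)$, Lipschitz in $x$ and shared by all cells. For a symmetric double well $W$, under the constraint $\sum_iu_i=1$ and with prescribed volumes, he showed that
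\begin{equation}\label{bog}
\mathcal B_\eps(u)=\sum_{i=1}^n\int_D\Big(\eps\,\varphi(x,\nabla u_i)^2+\frac1\eps W(u_i)\Big)dx
\end{equation}
$\Gamma$-converges to a multiple of the sum of the anisotropic perimeters of the cells.

When the cost depends on the pair of cells, the difficulty is to obtain \emph{prescribed} densities $\varphi_{ij}$ in the limit. For an isotropic gradient term, Baldo \cite{baldo} identified the limit densities as geodesic distances. For anisotropic gradient terms they are in general described by auxiliary minimum problems; see Barroso and Fonseca \cite{bf} for two wells, and Bellettini, Braides and Riey \cite{bbr} for partitions. Bretin and Masnou \cite{bm} gave an explicit model for isotropic tensions which satisfy an embeddability condition. In materials science one often uses, following Steinbach et al.\ \cite{steinbach} and Garcke, Nestler and Stoth \cite{gns1,gns2}, the energy
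\begin{equation}\label{gns}
\mathcal E_\eps(u)=\int_D\Big(\eps\sum_{i<j}\varphi_{ij}(x,u_i\nabla u_j-u_j\nabla u_i)^2+\frac1\eps\Psi(u)\Big)dx ,
\end{equation}
where $u$ takes values in the standard simplex. The work closest to ours in its aim is that of Stinner \cite{stinner}, who calibrates a multiphase functional to given anisotropic surface energies under an assumption which excludes wetting; see also the recent paper \cite{teb}. To our knowledge, such calibrations rest on one-dimensional transition profiles. In the anisotropic case a lower bound must also handle competitors with several phases and an arbitrary geometry. Among related results, rough dependence on $x$ is treated in \cite{marziani} for scalar functionals and in \cite{cdp} for vectorial potentials. Approximations of other kinds are studied in \cite{afl} (nonlocal energies) and \cite{ccgm} (an auxiliary phase field).

Our main result, Theorem \ref{main}, identifies the $\Gamma$-limit of \eqref{gns} for a class of explicit potentials. For example, if
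\begin{equation}\label{psi0}
\Psi(u)=|u|^{-8}\sum_{i<j}u_i^2u_j^2,
\end{equation}
then, with prescribed volumes, $\mathcal E_\eps$ $\Gamma$-converges to the lower semicontinuous envelope of \eqref{sharp}. This holds for every $n$ and for all densities $\varphi_{ij}$ which are measurable in $x$, continuous in the direction, and bounded above and below. We assume no convexity, no evenness and no triangle inequality. In particular the limit is $P_\varphi$ itself whenever $P_\varphi$ is lower semicontinuous, a property which every $\Gamma$-limit must have.

The proof is based on the identity
\begin{equation}\label{intro-coarea}
\sum_{i<j}\int_D\varphi_{ij}(x,u_i\nabla u_j-u_j\nabla u_i)\,dx=\E\,P_\varphi(\chi^Z)
\end{equation}
and on weighted versions of it (Theorem \ref{coarea}). Here $Z_1,\dots,Z_n$ are independent exponential random variables, and the partition $\chi^Z$ assigns $x$ to the index minimizing $Z_i/u_i(x)$. This rounding rule is not ours: it is the method of exponential clocks used by Buchbinder, Naor and Schwartz \cite{bns} for the multiway cut problem. The idea that random rounding can replace the coarea formula for partitions is due to Lellmann, Lenzen and Schn\"orr \cite{lls}, who obtained an inequality with the loss of a constant factor. The point of \eqref{intro-coarea} is that nothing is lost, so that it gives both halves of the $\Gamma$-convergence.

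We obtain two further results. The first concerns the functional \eqref{bog} itself: on Lipschitz domains, we remove from Bogosel's theorem both the convexity of $\varphi$ and all continuity in $x$ (Theorem \ref{single}). This covers the non-convex anisotropies and the discontinuous densities which are used in the computations of \cite{bogosel} but lie outside its theorem. The second concerns the multi-obstacle potential $\sum u_iu_j+K\sum u_iu_ju_k$. We show that it produces the intended limit for all anisotropies if $K\ge21(n-2)^2-3$, and that $K$ of order $n^2$ is necessary (Theorem \ref{obstacle}).

\section{Preliminaries}

Throughout, $N,n\ge2$ and $D\subset\R^N$ is a bounded open set with Lipschitz boundary. We give $L^1(D)^n$ the norm $\|u\|_1=\sum_i\int_D|u_i|$.

\begin{deff}
For $F_\eps,F:L^1(D)^n\to[0,+\infty]$ we write $F_\eps\gconv F$ if, for each $u$,
\begin{itemize}
\item[(LI)] $\liminf_{\eps\to0}F_\eps(u^\eps)\ge F(u)$ whenever $u^\eps\to u$;
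\item[(LS)] $\limsup_{\eps\to0}F_\eps(u^\eps)\le F(u)$ for some $u^\eps\to u$.
\end{itemize}
\end{deff}

Let $\Delta=\{u\in\R^n:u_i\ge0,\ \sum_iu_i=1\}$, with vertices $e_1,\dots,e_n$. A \emph{partition} is a measurable map $\chi:D\to\{e_1,\dots,e_n\}$, and its cells are $\Omega_i=\{\chi=e_i\}$. If $\chi\in BV(D)^n$, let $\Sigma_{ij}=D\cap\partial^*\Omega_i\cap\partial^*\Omega_j$, where $\partial^*$ is the reduced boundary, and let $\nu_{ij}$ be the outer normal of $\Omega_i$. We recall from \cite[Sections 3.5 and 4.4]{afp} that the sets $\Sigma_{ij}$, $i<j$, are disjoint and cover the jump set of $\chi$ up to an $\Hn$-null set. The measure $|D\chi|$ is the restriction of $\sqrt2\,\Hn$ to their union. At $x\in\Sigma_{ij}$ the maps $z\mapsto\chi(x+\delta z)$ converge in $L^1_{loc}$, as $\delta\to0$, to $e_j$ on $\{z\cdot\nu_{ij}>0\}$ and to $e_i$ on the opposite half-space.

\begin{deff}
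An \emph{anisotropy} is a family of functions $\varphi_{ij}:D\times\R^N\to[0,\infty)$, $i\ne j$, Borel in $x$, continuous and positively $1$-homogeneous in $\xi$, such that for some $0<m\le M$
\[
\varphi_{ji}(x,\xi)=\varphi_{ij}(x,-\xi),\qquad m|\xi|\le\varphi_{ij}(x,\xi)\le M|\xi| .
\]
It is \emph{normalized} if for every $x\in D$
\begin{equation}\label{normal}
\lim_{r\to0}r^{-N}\int_{B_r(x)}\omega_x(y)\,dy=0,\quad\text{where }\ \omega_x(y)=\max_{i\ne j}\max_{|\xi|=1}\big(\varphi_{ij}(y,\xi)-\varphi_{ij}(x,\xi)\big)^+ .
\end{equation}
\end{deff}

\begin{rem}
Normalization is only a choice of representative. Continuous anisotropies are normalized. For a general one, Lebesgue's differentiation theorem for the maps $x\mapsto\varphi_{ij}(x,\cdot)\in C(S^{N-1})$ gives \eqref{normal} outside a Borel set of measure zero. Redefining $\varphi_{ij}(x,\xi)=M|\xi|$ on this set gives a normalized anisotropy and does not change \eqref{bog} or \eqref{gns}. Some such choice is needed, because \eqref{sharp} is sensitive to null sets. For the scalar total variation this issue was studied by Amar and Bellettini \cite{amar}.
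\end{rem}

We define $P_\varphi(\chi)$ by \eqref{sharp} for $BV$ partitions and as $+\infty$ for the others. Its lower semicontinuous envelope is
\[
\oP_\varphi(\chi)=\inf\Big\{\liminf_{h\to\infty}P_\varphi(\chi^h):\ \chi^h\text{ partitions},\ \|\chi^h-\chi\|_1\to0\Big\},
\]
which is finite exactly when $\chi\in BV(D)^n$. The semicontinuity and relaxation of such energies were studied by Ambrosio and Braides \cite{ab}; we shall not need their results.

For $u\in W^{1,1}(D;\Delta)$ put
\[
q_{ij}(u)=u_i\nabla u_j-u_j\nabla u_i .
\]
Since $\nabla u_j=\sum_iq_{ij}(u)$, the quantities $\sum_{i<j}|q_{ij}(u)|^2$ and $|\nabla u|^2$ are comparable, with constants depending only on $n$. Let $\mathcal S$ be the set of restrictions to $D$ of smooth maps $\R^N\to\Delta$ with strictly positive components.

\begin{prop}\label{dense}
The set $\mathcal S$ is dense in $W^{1,1}(D;\Delta)$. For every $w\in C(\Delta)$, the functional $u\mapsto\int_Dw(u)\varphi_{ij}(x,q_{ij}(u))\,dx$ is continuous on $W^{1,1}(D;\Delta)$.
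\end{prop}

\begin{proof}
Extend $u$ to $\R^N$, compose with the nearest point projection onto $\Delta$, mollify, and take a convex combination with the barycentre of $\Delta$. This gives the density. The integrand is continuous in $(u,\nabla u)$ and bounded by $C|\nabla u|$, so the continuity follows from Vitali's theorem.
\end{proof}

Finally, fix a weight $\rho\in L^\infty(D)$ with $\rho>0$ a.e., and numbers $a_i>0$ with $\sum_ia_i=\int_D\rho$. The constraints are described by the closed set
\[
X=\Big\{u\in L^1(D)^n:\ \sum_iu_i=1\text{ a.e.},\ \int_D\rho\,u_i=a_i\text{ for all }i\Big\}.
\]
Cells of equal volume correspond to $\rho=1$ and $a_i=|D|/n$.

\section{Main Results}

We begin with the coarea formula and the lower bound which follows from it. Call $g$ a \emph{clock density} if it is a continuous probability density on $[0,\infty)$, positive on $(0,\infty)$, with $g(s)\le Ce^{-s/C}$ for some $C>0$. Put $Q(s)=\int_s^\infty g$ and, for $u\in\Delta$,
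\begin{align*}
w_{ij}(u)&=\int_0^\infty s\,g(su_i)\,g(su_j)\prod_{k\ne i,j}Q(su_k)\,ds,\\
p_i(u)&=\int_0^\infty u_i\,g(su_i)\prod_{k\ne i}Q(su_k)\,ds .
\end{align*}
As $\sum_ku_k=1$, dominated convergence shows that these functions are continuous on $\Delta$. The map $p=(p_1,\dots,p_n)$ fixes the vertices. Define
\[
G^g_\varphi(u)=\sum_{i<j}\int_Dw_{ij}(u)\,\varphi_{ij}(x,q_{ij}(u))\,dx .
\]
For $g(s)=e^{-s}$ we have $w_{ij}=1$ and $p(u)=u$, and we write simply $G_\varphi$.

Let $Z_1,\dots,Z_n$ be independent random variables with density $g$. Given $v\in\mathcal S$, set
\[
y_i(x)=\log Z_i-\log v_i(x),\qquad \ell_{ij}=\log(v_j/v_i),
\]
and let $\chi^Z(x)=e_i$ if $y_i(x)<y_k(x)$ for all $k\ne i$. Note that
\begin{equation}\label{logs}
y_i-y_j=\ell_{ij}-\log(Z_j/Z_i),\qquad v_iv_j\nabla\ell_{ij}=q_{ij}(v).
\end{equation}

\begin{thm}[Coarea formula]\label{coarea}
Let $\varphi$ be an anisotropy, $g$ a clock density and $v\in\mathcal S$. Almost surely $\chi^Z$ is a $BV$ partition, and
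\[
\E\,P_\varphi(\chi^Z)=G^g_\varphi(v),\qquad \E\,\chi^Z(x)=p(v(x))\quad\text{for all }x\in D .
\]
\end{thm}

\begin{proof}
Let $H_{ij}=\{x\in D:y_i(x)=y_j(x)\}$, which is a level set of $\ell_{ij}$. By Sard's theorem, almost surely every $H_{ij}$ is a regular level set, hence a smooth hypersurface of finite area. Let $i,j,k$ be distinct and fix $Z_i,Z_j$. Different values of $Z_k$ give disjoint sets $H_{ij}\cap H_{ik}$, so at most countably many of them have positive area. Thus, almost surely, the set where $\min_ky_k$ is attained by three or more indices is $\Hn$-null.

The boundaries in $D$ of the cells of $\chi^Z$ lie in $\bigcup H_{ij}$, so $\chi^Z$ is a $BV$ partition. It is constant near a point where the minimum is attained once. Near a point where the minimum is attained exactly by $i$ and $j$, it equals $e_i$ and $e_j$ on the two sides of $H_{ij}$, and $\nu_{ij}=\nabla\ell_{ij}/|\nabla\ell_{ij}|$. Therefore
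\[
P_\varphi(\chi^Z)=\sum_{i<j}\int_{H_{ij}}\mathbf 1_{\{y_k>y_i\ \forall k\ne i,j\}}\;\varphi_{ij}\Big(x,\frac{\nabla\ell_{ij}}{|\nabla\ell_{ij}|}\Big)d\Hn .
\]

The variables $\log Z_k$ have density $\tilde g(t)=e^tg(e^t)$ and tail $\tilde Q(t)=Q(e^t)$. Write $\log Z_i=t$ and $\log Z_j=t+\tau$. The condition $y_k>y_i$ then reads $\log Z_k>t+\ell_{ik}$. By Tonelli's theorem, the term with indices $i,j$ has expectation
\[
\int_\R\int_\R\tilde g(t)\tilde g(t+\tau)\int_{D\cap\{\ell_{ij}=\tau\}}\prod_{k\ne i,j}\tilde Q(t+\ell_{ik})\;\varphi_{ij}\Big(x,\frac{\nabla\ell_{ij}}{|\nabla\ell_{ij}|}\Big)d\Hn\,d\tau\,dt .
\]
By the usual coarea formula for $\ell_{ij}$, this equals
\[
\int_D\varphi_{ij}(x,\nabla\ell_{ij})\int_\R\tilde g(t)\,\tilde g(t+\ell_{ij})\prod_{k\ne i,j}\tilde Q(t+\ell_{ik})\,dt\,dx .
\]
The substitution $e^t=sv_i(x)$ turns the inner integral into $v_iv_jw_{ij}(v)$, and \eqref{logs} gives the first identity. The second follows by conditioning on $Z_i/v_i(x)=s$.
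\end{proof}

If $\chi$ is a fixed partition, its components take only the values $0$ and $1$, so the second identity gives
\begin{equation}\label{distance}
\E\|\chi^Z-\chi\|_1=\|p(v)-\chi\|_1 .
\end{equation}

\begin{thm}\label{lower}
Let $\varphi$ be an anisotropy and $g$ a clock density. If $u^h\in W^{1,1}(D;\Delta)$ converge in $L^1(D)^n$ to a partition $\chi$, then
\[
\liminf_{h\to\infty}G^g_\varphi(u^h)\ge\oP_\varphi(\chi).
\]
\end{thm}

\begin{proof}
We may assume that $G^g_\varphi(u^h)$ has a finite limit and, by Proposition \ref{dense}, that $u^h\in\mathcal S$. Since $p$ is continuous and fixes the vertices, $\delta_h=\|p(u^h)-\chi\|_1+1/h$ tends to $0$. By Theorem \ref{coarea} and \eqref{distance}, some realization $\chi^h$ of the random partition associated with $u^h$ satisfies
\[
P_\varphi(\chi^h)+\delta_h^{-1/2}\|\chi^h-\chi\|_1\le G^g_\varphi(u^h)+\delta_h^{1/2}.
\]
Hence $\chi^h\to\chi$, and the claim follows from the definition of $\oP_\varphi$.
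\end{proof}

This lower bound indicates which potentials to use.

\begin{deff}
A function $\Psi\in C(\Delta)$ is \emph{admissible}, with constants $\sigma_{ij}=\sigma_{ji}>0$, if for some clock density with $g(0)=0$
\[
\Psi\ge\frac14\sum_{i<j}\sigma_{ij}^2w_{ij}^2\quad\text{on }\Delta,\qquad\text{with equality on the edges of }\Delta .
\]
\end{deff}

The definition does not involve the anisotropy. For $g(s)=2se^{-s^2}$ we have $Q(s)=e^{-s^2}$ and $w_{ij}(u)=2u_iu_j/|u|^4$, where $|u|$ is the Euclidean norm. So the potential \eqref{psi0} is admissible with $\sigma_{ij}=1$. Other examples are given in Section \ref{applications}.

When $g(0)=0$, we have $w_{ij}(u)=0$ exactly when $u_iu_j=0$. An admissible potential therefore vanishes only at the vertices, and
\begin{equation}\label{edgepsi}
\Psi((1-t)e_i+te_j)=\tfrac14\sigma_{ij}^2w(t)^2,\qquad w(t)=\int_0^\infty s\,g(s(1-t))\,g(st)\,ds .
\end{equation}
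The function $w$ is the density of $Z_2/(Z_1+Z_2)$, and satisfies
\begin{equation}\label{wprop}
w\in C([0,1]),\quad w\ge0,\quad w(0)=0,\quad w(1-t)=w(t),\quad\int_0^1w=1 .
\end{equation}

We can now state the main theorem. We write $\sigma\varphi$ for the anisotropy $(\sigma_{ij}\varphi_{ij})$.

\begin{thm}\label{main}
Let $\varphi$ be a normalized anisotropy, let $\Psi$ be admissible with constants $\sigma_{ij}$, and let $\mathcal E_\eps$ be given by \eqref{gns}. Define
\[
F_\eps(u)=\begin{cases}\mathcal E_\eps(u)&\text{if }u\in H^1(D;\Delta)\cap X,\\+\infty&\text{otherwise,}\end{cases}
\qquad
F(u)=\begin{cases}\oP_{\sigma\varphi}(u)&\text{if }u\in X\text{ is a partition},\\+\infty&\text{otherwise.}\end{cases}
\]
Then $F_\eps\gconv F$. Moreover, any sequence $u^\eps$ with $\eps\to0$ and $F_\eps(u^\eps)$ bounded is precompact in $L^1(D)^n$. Consequently $\inf F_\eps\to\min F$, and if $F_\eps(u^\eps)-\inf F_\eps\to0$, then a subsequence of $u^\eps$ converges to a minimizer of $F$.
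\end{thm}

The (LS) property is proved in three stages. We replace the partition by a smooth map, sharpen this map at random, and finally correct the volumes.

\begin{prop}\label{smooth}
Let $\varphi$ be a normalized anisotropy and $\chi$ a $BV$ partition. There are $v^h\in\mathcal S$ with $v^h\to\chi$ in $L^1(D)^n$ and $\limsup_hG_\varphi(v^h)\le\oP_\varphi(\chi)$.
\end{prop}

\begin{proof}
By a diagonal argument and Proposition \ref{dense}, it suffices to find $v^\delta\in W^{1,1}(D;\Delta)$ with $v^\delta\to\chi$ and $\limsup_{\delta\to0}G_\varphi(v^\delta)\le P_\varphi(\chi)$.

Since $D$ is Lipschitz, $\chi$ has a $BV$ extension to $\R^N$ whose variation does not charge $\partial D$ \cite[Proposition 3.21]{afp}. Composing it with the projection onto $\Delta$, we obtain an extension $\tilde\chi:\R^N\to\Delta$ such that $\mu=|D\tilde\chi|$ is finite and $\mu(\partial D)=0$. Let $\vartheta$ be a smooth radial mollifier, positive exactly on $B_1$, and put $v^\delta=\vartheta_\delta*\tilde\chi$. Define
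\[
\theta_\delta(y)=\frac{\sum_{k<l}\varphi_{kl}(y,q_{kl}(v^\delta)(y))}{(\vartheta_\delta*\mu)(y)},
\]
with $\theta_\delta=0$ outside $D$ and where the denominator vanishes. Since $|\nabla v^\delta|\le\vartheta_\delta*\mu$, we have $0\le\theta_\delta\le C$, and by Fubini's theorem
\begin{equation}\label{fub}
G_\varphi(v^\delta)=\int_{\R^N}\vartheta_\delta*\theta_\delta\,d\mu .
\end{equation}
At a point outside $\overline D$ the integrand vanishes for small $\delta$.

Let $x\in\Sigma_{ij}$, $i<j$, and $\nu=\nu_{ij}(x)$. The convergence of the blow-ups of $\chi$ implies that
\[
v^\delta(x+\delta z)\to(1-b(z\cdot\nu))e_i+b(z\cdot\nu)e_j\quad\text{in }C^1(\overline B_1),\qquad b(t)=\int_{\{z\cdot\nu<t\}}\vartheta .
\]
Fix $z\in B_1$, so that $b'=b'(z\cdot\nu)>0$. At the point $x+\delta z$ we have $\delta q_{ij}(v^\delta)\to b'\nu$, while $\delta q_{kl}(v^\delta)\to0$ for the other pairs. Also $\delta\,\vartheta_\delta*\mu\ge\delta|\nabla v^\delta|\to\sqrt2\,b'$.

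Let $\theta^x_\delta$ be defined like $\theta_\delta$, with $\varphi_{kl}(x,\cdot)$ in place of $\varphi_{kl}(y,\cdot)$. Then $\theta_\delta^x\le C$, and we have just shown that $\limsup_\delta\theta^x_\delta(x+\delta z)\le\varphi_{ij}(x,\nu)/\sqrt2$. Moreover $\theta_\delta\le\theta^x_\delta+C\omega_x$. Fatou's lemma and \eqref{normal} give
\[
\limsup_{\delta\to0}(\vartheta_\delta*\theta_\delta)(x)\le\varphi_{ij}(x,\nu)/\sqrt2 .
\]
A second application of Fatou's lemma, in \eqref{fub}, ends the proof.
\end{proof}

We carry out the other two stages for a class of energies which includes both \eqref{bog} and \eqref{gns}. For $u\in H^1(D;\Delta)$ let
\[
I_\eps(u)=\frac1\eps\int_Df(x,u,\eps\nabla u)\,dx .
\]
Here $f(x,u,A)$ is a Borel function of $x\in D$, $u\in\Delta$ and $A\in(\R^N)^n$ with $\sum_iA_i=0$, such that
\begin{equation}\label{growth}
C^{-1}|A|^2\le f(x,u,A)\le C(1+|A|^2),\qquad f(x,e_i,0)=0 .
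\end{equation}

\begin{prop}\label{upper}
Let $\varphi$ be a normalized anisotropy, let $\sigma_{ij}=\sigma_{ji}>0$, and let $w$ satisfy \eqref{wprop}. Assume \eqref{growth} and, for all $i<j$,
\begin{equation}\label{edge}
f\big(x,(1-t)e_i+te_j,(e_j-e_i)\otimes\xi\big)=\varphi_{ij}(x,\xi)^2+\tfrac14\sigma_{ij}^2w(t)^2 .
\end{equation}
Then for every $BV$ partition $\chi$ there are $u^\eps\in H^1(D;\Delta)$ with $u^\eps\to\chi$ in $L^1(D)^n$ and $\limsup_{\eps\to0}I_\eps(u^\eps)\le\oP_{\sigma\varphi}(\chi)$.
\end{prop}

\begin{proof}
We shall prove that for all $v\in\mathcal S$ and $L>0$
\begin{equation}\label{goal}
\limsup_{\eps\to0}\ \inf_{u\in H^1(D;\Delta)}\big(I_\eps(u)+L\|u-\chi\|_1\big)\le G_{\sigma\varphi}(v)+L\|v-\chi\|_1 .
\end{equation}
By Proposition \ref{smooth}, the left-hand side is then at most $\oP_{\sigma\varphi}(\chi)$ for every $L$. Letting $L\to\infty$ slowly enough as $\eps\to0$ gives the statement.

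\emph{The profile.} Fix $\eta>0$. Let $\gamma:[-T,T]\to[0,1]$ be the inverse of $t\mapsto\int_{1/2}^t(w+\eta)^{-1}$, extended by $0$ on the left and by $1$ on the right. Then $\gamma(s)+\gamma(-s)=1$, and $\gamma'=w(\gamma)+\eta$ on $(-T,T)$. Hence
\begin{equation}\label{profile}
\int_{-T}^T(\gamma')^2=1+\eta,\qquad\int_{-T}^Tw(\gamma)^2=\int_0^1\frac{w^2}{w+\eta}\le1 .
\end{equation}

\emph{The construction.} Fix positive functions $\lambda_{ij}=\lambda_{ji}\in C^\infty(\overline D)$, which will set the widths of the interfaces. Let $y_i$, $\ell_{ij}$ and $\chi^Z$ be associated with $v$ and the clock density $e^{-s}$. Define a random map $u^\eps:D\to\Delta$ by
\[
s_{ij}=\frac{y_i-y_j}{\eps\lambda_{ij}},\qquad\alpha_j=\prod_{i\ne j}\gamma(s_{ij}),\qquad u_j^\eps=\frac{\alpha_j}{\alpha_1+\dots+\alpha_n}.
\]
If $y_j(x)$ is the smallest of the $y_k(x)$, then $\alpha_j(x)\ge2^{1-n}$, so the denominator is bounded below. We have
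\[
\eps\nabla s_{ij}=\lambda_{ij}^{-1}\big(\nabla\ell_{ij}-\eps s_{ij}\nabla\lambda_{ij}\big),
\]
and $\gamma$ is constant on each side of $[-T,T]$. Thus $\eps|\nabla u^\eps|\le C$ for $\eps\le1$. Here and in the next paragraph, $C$ is independent of $x$, $\eps$ and $Z$.

\emph{The expected energy.} Fix $x\in D$ and put $\Lambda=T\max_{i,j}\sup\lambda_{ij}$. The variables $y_k(x)$ are independent, with densities $\tilde g(\cdot+\log v_k(x))\le1$, where $\tilde g(t)=e^{t-e^t}$. So the probability that three of them lie in a closed interval of length $2\Lambda\eps$ is at most $C\eps^2$. Suppose that this does not happen, and let $y_i(x)\le y_j(x)$ be the two smallest values. For $k\ne i,j$ we have $y_k>y_i+2\Lambda\eps$, and so $\alpha_k=0$, near $x$. Almost surely one of two cases occurs.
\begin{itemize}
\item If $|s_{ij}(x)|>T$, then $u^\eps=e_i=\chi^Z$ near $x$, and the energy density at $x$ is zero.
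\item If $|s_{ij}(x)|<T$, then $y_k>\max(y_i,y_j)+\Lambda\eps$ near $x$ for $k\ne i,j$. Hence, near $x$,
\[
u^\eps=(1-\gamma(s_{ij}))e_i+\gamma(s_{ij})e_j ,
\]
an expression which is symmetric in $i$ and $j$.
\end{itemize}
In the second case we use \eqref{edge} and the variables $y_j=t$, $y_i=t+\eps\lambda_{ij}s$. We find that $\eps^{-1}\E f(x,u^\eps,\eps\nabla u^\eps)$ is at most
\[
C\eps+\sum_{i<j}\int_{-T}^T\Big[\frac{\gamma'(s)^2}{\lambda_{ij}}\varphi_{ij}(x,\nabla\ell_{ij}-\eps s\nabla\lambda_{ij})^2+\frac{\sigma_{ij}^2\lambda_{ij}}4w(\gamma(s))^2\Big]J_{ij}(\eps\lambda_{ij}s)\,ds,
\]
where
\[
J_{ij}(\tau)=\int_\R\tilde g(t+\tau+\log v_i)\,\tilde g(t+\log v_j)\prod_{k\ne i,j}\tilde Q(t+\log v_k)\,dt .
\]
The function $J_{ij}$ is continuous and bounded by $1$, and $J_{ij}(0)=v_iv_j\int_0^\infty se^{-s}ds=v_iv_j$. Integrating in $x$, we obtain by dominated convergence and \eqref{profile}
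\begin{equation}\label{expected}
\limsup_{\eps\to0}\E\,I_\eps(u^\eps)\le(1+\eta)\sum_{i<j}\int_Dv_iv_j\Big[\frac{\varphi_{ij}(x,\nabla\ell_{ij})^2}{\lambda_{ij}}+\frac{\sigma_{ij}^2\lambda_{ij}}4\Big]dx .
\end{equation}
The expectation was computed at a fixed point, so no continuity in $x$ was used. Also $u^\eps(x)=\chi^Z(x)$ outside an event of probability at most $C\eps$, and \eqref{distance} gives $\E\|u^\eps-\chi\|_1\le\|v-\chi\|_1+C\eps$.

\emph{The widths.} An infimum does not exceed an expectation. Hence the left-hand side of \eqref{goal} is at most $L\|v-\chi\|_1$ plus the right-hand side of \eqref{expected}. Let $\lambda_{ij}\ge\eta$ converge, boundedly and a.e., to $\eta+2\varphi_{ij}(x,\nabla\ell_{ij})/\sigma_{ij}$. In the limit, the bracket in \eqref{expected} is at most $\sigma_{ij}\varphi_{ij}(x,\nabla\ell_{ij})+\sigma_{ij}^2\eta/4$. Letting $\eta\to0$ and using \eqref{logs}, we get \eqref{goal}.
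\end{proof}

\begin{prop}\label{volume}
Assume \eqref{growth}. Let $u^\eps\in H^1(D;\Delta)$ converge in $L^1(D)^n$ to a partition $\chi\in X$, with $\limsup_\eps I_\eps(u^\eps)<\infty$. Then there are $\hat u^\eps\in H^1(D;\Delta)\cap X$ with $\hat u^\eps\to\chi$ and $\limsup_\eps I_\eps(\hat u^\eps)\le\limsup_\eps I_\eps(u^\eps)$.
\end{prop}

\begin{proof}
Choose in $D$ a density point of each cell of $\chi$, and let $d$ be the distance to this set of $n$ points. Fix a small $r>0$ and let $\eps<r$ be small. Since $\eps\int_D|\nabla u^\eps|^2\le C$, there is $s\in[r,2r]$ such that the shell $S=\{s<d<s+\eps\}$ satisfies $\eps\int_S|\nabla u^\eps|^2\le C\eps/r$. Put $\zeta=\min\{1,(s+\eps-d)^+/\eps\}$ and
\[
b_i=a_i-\int_D\rho(1-\zeta)u^\eps_i=\int_D\rho\,\zeta\chi_i+\int_D\rho(1-\zeta)(\chi_i-u_i^\eps).
\]
Then $\sum_ib_i=\int_D\rho\zeta$. Moreover $b_i\ge\int_{\Omega_i\cap\{d<r\}}\rho-o(1)>0$ for small $\eps$.

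Let $\theta_j(x)=\min\{1,(x_1-t_j)^+/\eps\}$ for $1\le j<n$. By the intermediate value theorem we can choose $t_j$ so that $\int_D\rho\zeta\theta_j=b_{j+1}+\dots+b_n$, and then $t_1<\dots<t_{n-1}$. Put $\theta_0=1$, $\theta_n=0$ and $z_j=\theta_{j-1}-\theta_j$. The map $z$ takes values in $\Delta$ and $\int_D\rho\zeta z_j=b_j$. Hence
\[
\hat u^\eps=(1-\zeta)u^\eps+\zeta z\in H^1(D;\Delta)\cap X .
\]

Where $\zeta=0$ nothing has changed. Where $\zeta=1$, we have $\eps|\nabla\hat u^\eps|\le C$, and $\hat u^\eps$ is locally a vertex outside a set of measure at most $Cr^{N-1}\eps$. On $S$ we have $\eps|\nabla\hat u^\eps|\le C+\eps|\nabla u^\eps|$, and $|S|\le Cr^{N-1}\eps$. Therefore
\[
I_\eps(\hat u^\eps)\le I_\eps(u^\eps)+Cr^{N-1}+C\eps/r,\qquad\|\hat u^\eps-u^\eps\|_1\le Cr^N,
\]
with $C$ independent of $r$ and $\eps$. Now let $r\to0$ slowly enough as $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
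For (LI), let $u^\eps\to u$ with $F_\eps(u^\eps)$ bounded along a sequence. Then $u\in X$ and $\int_D\Psi(u)=0$, so $u$ is a partition. For each pair $i<j$,
\[
\eps\,\varphi_{ij}(x,q_{ij})^2+\frac{\sigma_{ij}^2w_{ij}^2}{4\eps}\ge\sigma_{ij}w_{ij}\,\varphi_{ij}(x,q_{ij}).
\]
Summing over the pairs and using admissibility, we get
\begin{equation}\label{young}
\mathcal E_\eps\ge G^g_{\sigma\varphi}\quad\text{on }H^1(D;\Delta),\text{ for every }\eps>0 .
\end{equation}
Theorem \ref{lower} now gives (LI).

For (LS), observe that $\mathcal E_\eps=I_\eps$ with $f(x,u,A)=\sum_{i<j}\varphi_{ij}(x,u_iA_j-u_jA_i)^2+\Psi(u)$. This integrand satisfies \eqref{growth}, because $A_j=\sum_i(u_iA_j-u_jA_i)$. It satisfies \eqref{edge} by \eqref{edgepsi}. Apply Propositions \ref{upper} and \ref{volume}.

For compactness, let $\psi_i(t)=\min\{\Psi(u):u\in\Delta,\ u_i=t\}$. This function is continuous, and positive on $(0,1)$, so $\Phi_i(t)=\int_0^t\sqrt{\psi_i}$ is a homeomorphism of $[0,1]$ onto its image. We have
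\[
2\int_D|\nabla\Phi_i(u_i)|\le\int_D\Big(\eps|\nabla u_i|^2+\frac{\Psi(u)}\eps\Big)\le C\,\mathcal E_\eps(u),
\]
and the embedding of $BV(D)$ in $L^1(D)$ is compact. The statements on minima follow from compactness, (LI) and (LS).
\end{proof}

We return to the functional \eqref{bog}. Suppose that all the $\varphi_{ij}$ equal one function $\varphi$, which is then even in $\xi$. Let $\Per_\varphi(\Omega;U)=\int_{U\cap\partial^*\Omega}\varphi(x,\nu_\Omega)\,d\Hn$ and $\Per_\varphi(\Omega)=\Per_\varphi(\Omega;D)$, with value $+\infty$ if $\Omega$ has infinite perimeter in $D$. Let $\oPer_\varphi$ be the lower semicontinuous envelope of $\Per_\varphi$. These are the functionals $P_\varphi$ and $\oP_\varphi$ for two cells.

\begin{thm}\label{single}
Let $\varphi(x,\xi)$ be Borel in $x$, continuous, even and positively $1$-homogeneous in $\xi$, with $m|\xi|\le\varphi\le M|\xi|$, and normalized as in \eqref{normal}. Let $W:\R\to[0,\infty)$ be continuous, vanish exactly at $0$ and $1$, and satisfy $W(1-t)=W(t)$. Put $c=2\int_0^1\sqrt W$. Then $\mathcal B_\eps$, extended by $+\infty$ outside $H^1(D)^n\cap X$, $\Gamma$-converges to the functional equal to
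\[
c\sum_{i=1}^n\oPer_\varphi(\Omega_i)
\]
on partitions belonging to $X$, and to $+\infty$ elsewhere.
\end{thm}

If $\varphi$ is convex in $\xi$ and continuous, then $\oPer_\varphi=\Per_\varphi$ by Proposition \ref{convex} below, and we recover the theorem of \cite{bogosel}.

\begin{proof}
For (LI), let $u^\eps\to u$ with bounded energy. By Fatou's lemma $W(u_i)=0$ a.e., so $u\in X$ is a partition. Let $\Phi(t)=\frac2c\int_0^t\sqrt W$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. The $i$-th term of $\mathcal B_\eps(u^\eps)$ is at least $c\int_D\varphi(x,\nabla\Phi(u_i^\eps))$. Apply Theorem \ref{lower}, with two phases and $g(s)=e^{-s}$, to the maps $(\Phi(u^\eps_i),1-\Phi(u^\eps_i))$. It shows that the lower limit of this term is at least $c\,\oPer_\varphi(\Omega_i)$.

For (LS), the integrand $\sum_i(\varphi(x,A_i)^2+W(u_i))$ satisfies \eqref{growth} and \eqref{edge}, with $\sqrt2\varphi$ in place of $\varphi_{ij}$, with $\sigma_{ij}=\sqrt2c$ and with $w=2\sqrt W/c$. Propositions \ref{upper} and \ref{volume} give the upper bound $2c\,\oP_\varphi(\chi)$. It remains to show that, for every $BV$ partition,
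\begin{equation}\label{additive}
2\oP_\varphi(\chi)\le\sum_i\oPer_\varphi(\Omega_i).
\end{equation}

Choose sets of finite perimeter $\Omega_i^h\to\Omega_i$ with $\Per_\varphi(\Omega_i^h)\to\oPer_\varphi(\Omega_i)$. They need not form a partition. Let $T_h$ be the set of points of $D$ at which $\bigcup_i(\Omega_i^h\triangle\Omega_i)$ does not have density zero; then $|T_h|\to0$. Given $\eta>0$, choose compact sets $K_{ij}\subset\Sigma_{ij}$ such that $R=\bigcup_{i<j}(\Sigma_{ij}\setminus K_{ij})$ satisfies $\Hn(R)<\eta$. For $0<t<t_0$, with $t_0$ small, the sets $U_{ij}=\{\dist(\cdot,K_{ij})<t\}$ have disjoint closures contained in $D$. By the coarea formula for the distance functions, we can choose $t=t_h\in(0,t_0)$ such that the sets $\partial U_{ij}$ have finite area and
\[
\sum_{i<j}\Hn(T_h\cap\partial U_{ij})\to0 .
\]

For each pair, name the two indices so that $\Per_\varphi(\Omega^h_i;U_{ij})\le\Per_\varphi(\Omega^h_j;U_{ij})$. On $U_{ij}\cap(\Omega_i\cup\Omega_j)$, let $\chi^h=e_i$ in $\Omega_i^h$ and $\chi^h=e_j$ outside $\Omega_i^h$. At all remaining points let $\chi^h=\chi$. Then $\chi^h$ is a $BV$ partition which differs from $\chi$ only in $\bigcup_i(\Omega_i^h\triangle\Omega_i)$, so $\chi^h\to\chi$. Up to $\Hn$-null sets, its jumps are located as follows.
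\begin{itemize}
\item Outside the sets $\overline U_{ij}$ they lie in $R$.
\item On $\partial U_{ij}$ they lie in $R\cup T_h$.
\item In $U_{ij}$ the map $\chi^h$ is determined by the indicator functions of $\Omega_i^h$ and of $\Omega_k$, $k\ne i,j$. So the jumps lie in $R\cup\partial^*\Omega_i^h$. On $\partial^*\Omega^h_i$ the jump normal is, up to sign, the normal of $\Omega_i^h$.
\end{itemize}
Since $\varphi$ is even and the sets $U_{ij}$ are disjoint,
\begin{align*}
2P_\varphi(\chi^h)&\le\sum_{i<j}\big(\Per_\varphi(\Omega_i^h;U_{ij})+\Per_\varphi(\Omega_j^h;U_{ij})\big)+2M\eta+o(1)\\
&\le\sum_i\Per_\varphi(\Omega_i^h)+2M\eta+o(1).
\end{align*}
Letting $h\to\infty$ and then $\eta\to0$ proves \eqref{additive}.
\end{proof}

\section{Applications}\label{applications}

\subsection{Choice of the potential}

Each clock density with $g(0)=0$ gives an admissible potential. For $g(s)=se^{-s}$ we have $Q(s)=(1+s)e^{-s}$, and the weights
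\[
w_{ij}(u)=u_iu_j\int_0^\infty s^3e^{-s}\prod_{k\ne i,j}(1+su_k)\,ds
\]
are polynomials. For three phases and $\sigma_{ij}=1/3$ we obtain
\[
\Psi(u)=u_1^2u_2^2(1+4u_3)^2+u_1^2u_3^2(1+4u_2)^2+u_2^2u_3^2(1+4u_1)^2 .
\]
Terms which penalize a third phase inside an interface have long been used in simulations \cite{gns1,stinner}. The standard example is the multi-obstacle potential
\begin{equation}\label{obs}
\Psi(u)=\sum_{i<j}b_{ij}u_iu_j+\sum_{i<j<k}b_{ijk}u_iu_ju_k,\qquad b_{ij}>0,\quad b_{ijk}\ge0 .
\end{equation}
The next result gives a sufficient size for its cubic coefficients and shows that the growth in $n$ cannot be improved. We do not claim that the numerical constants are optimal.

\begin{thm}\label{obstacle}
Let $n\ge3$, $\kappa_n=7(n-2)^2-1$, and let $\Psi$ be given by \eqref{obs}.
\begin{itemize}
\item[(i)] If $b_{ijk}\ge\kappa_n(b_{ij}+b_{ik}+b_{jk})$ for all $i<j<k$, then $\Psi$ is admissible with $\sigma_{ij}=\frac\pi4\sqrt{b_{ij}}$. Thus Theorem \ref{main} holds for every normalized anisotropy.
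\item[(ii)] Let $b_{ij}=1$ and $b_{ijk}=K<\frac{3\pi^2}{32}\lfloor n^2/4\rfloor-3$. Then the $\Gamma$-convergence in Theorem \ref{main}, with $\sigma_{ij}=\pi/4$, fails for some $\varphi_{ij}=\tau_{ij}|\xi|$, where the constants $\tau_{ij}$ satisfy the strict triangle inequalities.
\end{itemize}
\end{thm}

\begin{proof}
(i) Take $g(s)=\frac2{\sqrt\pi}\sqrt s\,e^{-s}$. Fix $i<j$ and put $r=1-u_i-u_j$. Then
\[
\tfrac14\sigma_{ij}^2w_{ij}^2=b_{ij}u_iu_jh^2,\qquad h=\frac12\int_0^\infty s^2e^{-(1-r)s}\prod_{k\ne i,j}Q(su_k)\,ds .
\]
If $r=0$ then $h=1$, which gives the required equality on the edges. It suffices to prove $h^2\le1+\kappa_nr$, since summing over the pairs then gives the required inequality on $\Delta$.

We use the two formulas
\[
e^sQ(s)=\int_0^\infty\sqrt{1+s/y}\;g(y)\,dy,\qquad Q(t^{2/3})=\frac4{3\sqrt\pi}\int_0^\infty e^{-(t+y)^{2/3}}dy .
\]
The first shows that $e^sQ(s)$ is concave, so $Q$ is log-concave. Together with Jensen's inequality and $\int_0^\infty g(y)y^{-1}dy=2$, it also gives $Q(s)\le e^{-s}\sqrt{1+2s}$. The second shows that $t\mapsto Q(t^{2/3})$ is log-convex, as an integral of log-convex functions. Put $d=n-2$ and $\theta=d^{-1/3}$. Since $Q(0)=1$, log-convexity gives $Q((t/d)^{2/3})^d\le Q(t^{2/3})$. Combining these three facts,
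\[
\prod_{k\ne i,j}Q(su_k)\le Q(rs/d)^d\le Q(\theta rs)\le e^{-\theta rs}\sqrt{1+2\theta rs}.
\]
With $\lambda=1-(1-\theta)r$, the Cauchy--Schwarz inequality now yields
\[
h^2\le\Big(\frac12\int_0^\infty s^2e^{-\lambda s}ds\Big)\Big(\frac12\int_0^\infty s^2e^{-\lambda s}(1+2\theta rs)\,ds\Big)=\lambda^{-6}+6\theta r\lambda^{-7}.
\]
The right-hand side is a power series in $r$ with nonnegative coefficients, so it is convex on $[0,1]$. It equals $1$ at $r=0$ and $7d^2$ at $r=1$. It is therefore at most $1+\kappa_nr$.

(ii) Split the indices into the groups $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$, with $k=\lfloor n/2\rfloor$, so that $k(n-k)=\lfloor n^2/4\rfloor$. Let $\tau_{ij}=\delta\in(0,1)$ within a group and $\tau_{ij}=1$ between the groups. The strict triangle inequalities hold. In terms of the usual perimeter in $D$,
\[
P_\varphi=(1-\delta)\Per(\Omega_1\cup\dots\cup\Omega_k)+\frac\delta2\sum_i\Per(\Omega_i),
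\]
so $\oP_\varphi=P_\varphi$. Take $D=(0,1)^N$, $\rho=1$, $a_i=1/n$, and let $\chi$ be the partition into $n$ consecutive slabs orthogonal to the first axis. Then $\frac\pi4\oP_\varphi(\chi)\ge\frac\pi4$.

On $\Delta$ we have $\Psi\le\Psi_*:=\frac12+\frac K6$. Suppose that a function of $x_1$ passes affinely from $\alpha\in\Delta$ to $\beta\in\Delta$ over a length $\eps L$. Its energy there is at most $A/L+L\Psi_*$, where
\[
A=\sum_{i<j}\tau_{ij}^2(\alpha_i\beta_j-\alpha_j\beta_i)^2 .
\]
For the best $L$ this is $2\sqrt{A\Psi_*}$. If $\alpha$ and $\beta$ lie in the face of $\Delta$ spanned by one group, then $A\le C\delta^2$. If they are the barycentres of the two faces, then $A=1/(k(n-k))$.

Replace the jump of $\chi$ from $e_k$ to $e_{k+1}$ by three such transitions, through the two barycentres, and replace each other jump by a single transition. After applying Proposition \ref{volume}, we obtain $u^\eps\to\chi$ with
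\[
\limsup_{\eps\to0}F_\eps(u^\eps)\le2\Big(\frac{1/2+K/6}{\lfloor n^2/4\rfloor}\Big)^{1/2}+C\delta .
\]
By the assumption on $K$, this is less than $\pi/4$ for small $\delta$, and (LI) fails.
\end{proof}

\begin{rem}
If the volume constraints are replaced by a linear term, as in image segmentation, the approximation is one-sided for every $\eps$. Under the assumptions of Theorem \ref{main}, for $h\in L^\infty(D)^n$ and all $\eps>0$,
\[
\inf_{u\in H^1(D;\Delta)}\Big(\mathcal E_\eps(u)+\int_Dh\cdot p(u)\Big)\ \ge\ \inf_{\chi\text{ partition}}\Big(P_{\sigma\varphi}(\chi)+\int_Dh\cdot\chi\Big).
\]
Indeed, for $v\in\mathcal S$ the number $G^g_{\sigma\varphi}(v)+\int_Dh\cdot p(v)$ is the expectation of $P_{\sigma\varphi}(\chi^Z)+\int_Dh\cdot\chi^Z$, and we conclude by Proposition \ref{dense} and \eqref{young}. By Proposition \ref{upper}, the left-hand side converges to the right-hand side as $\eps\to0$.
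\end{rem}

\subsection{Non-convex anisotropies}

Several computations in \cite{bogosel} use \eqref{bog} with a non-convex function, such as $\varphi(\xi)=((100\xi_1^2+\xi_2^2)(\xi_1^2+100\xi_2^2))^{1/4}$. Theorem \ref{single} applies to them. The following classical fact, whose short proof we include, shows that the limit is the total perimeter associated with the convex envelope $\varphi^{**}$ of $\varphi$ in $\xi$.

\begin{prop}\label{convex}
If the function $\varphi$ in Theorem \ref{single} is continuous on $D\times\R^N$, then $\oPer_\varphi=\Per_{\varphi^{**}}$.
\end{prop}

\begin{proof}
As $y\to x$, the ratio $\varphi(y,\xi)/\varphi(x,\xi)$ tends to $1$ uniformly in $\xi\ne0$. The same then holds for $\varphi^{**}$, which is therefore continuous. By Reshetnyak's theorem \cite[Theorem 2.38]{afp}, a perimeter whose density is lower semicontinuous, convex in $\xi$ and at least $m|\xi|$ is lower semicontinuous in $L^1$. Hence $\Per_{\varphi^{**}}\le\oPer_\varphi$.

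Conversely, let $\Omega$ have finite perimeter. Proposition \ref{smooth} gives smooth $v^h:\overline D\to[0,1]$ with $v^h\to\mathbf 1_\Omega$ and $\limsup_h\int_D\varphi^{**}(x,\nabla v^h)\le\Per_{\varphi^{**}}(\Omega)$. By the scalar relaxation theorem \cite[Chapter 9]{dac}, each $v^h$ is the $L^1$ limit of functions $z^l\in W^{1,1}(D)$ with $\int_D\varphi(x,\nabla z^l)\to\int_D\varphi^{**}(x,\nabla v^h)$. Truncating $z^l$ to $[0,1]$ does not increase the integral. A diagonal argument and Theorem \ref{lower} give $\oPer_\varphi(\Omega)\le\Per_{\varphi^{**}}(\Omega)$.
\end{proof}

\subsection{Isoperimetric problems with a discontinuous density}

The last computations in \cite{bogosel} weight both volume and perimeter by a density $\rho$ equal to $\lambda>0$ in a ball $B$, with $\overline B\subset D$, and to $1$ outside. Let $\rho^+$ and $\rho^-$ be the representatives of $\rho$ equal on $\partial B$ to $\max(\lambda,1)$ and $\min(\lambda,1)$ respectively. The function $\varphi(x,\xi)=\rho^+(x)|\xi|$ is normalized, so Theorem \ref{single} applies, for any number of cells. The perimeter in the limit is
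\[
\oPer_\varphi(\Omega)=\int_{D\cap\partial^*\Omega}\rho^-\,d\Hn .
\]
Indeed, the right-hand side is lower semicontinuous by Reshetnyak's theorem, which gives the inequality $\ge$. For the other one, let $\Theta_t$ be the flow of a smooth field, compactly supported in $D$, which on $\partial B$ is normal and points to the side where $\rho$ is smaller. Then $\rho^+(\Theta_t(x))\to\rho^-(x)$ for every $x\in D$ as $t\to0^+$. By the area formula, $\Per_\varphi(\Theta_t(\Omega))$ converges to the right-hand side.

\end{document}
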